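# A SHORT CONVERGENCE PROOF FOR THE MODIFIED CG-DESCENT AND DPR ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qu, Liu and Li proved that their hybrid of the CG-DESCENT and DPR methods, with the strong Wolfe line search, satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof under the same assumptions. If the gradients stay away from zero, then an exponentially weighted length of the search direction satisfies $w_k\le\frac12w_{k-1}+\text{const}$. This one-step inequality replaces the Zoutendijk series, the lemma on slowly changing directions and the estimates over blocks of iterations.

**Key words:** *Unconstrained optimization, conjugate gradient method, Wolfe line search, potential function, global convergence*

**Mathematics Subject Classification:** *90C30, 65K05, 49M37*

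## 1 Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f:R^n\to R$ is continuously differentiable with gradient $g$. A conjugate gradient method generates iterates

$$x_{k+1}=x_k+\alpha_kd_k,\quad \alpha_k>0, \tag{1.2}$$

and in its classical form it uses the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.3}$$

Throughout, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm.

The CG-DESCENT method of Hager and Zhang [4] and the DPR method of Yu, Guan and Chen [7] are based, respectively, on the parameters

$$\beta_k^N=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-2\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2}, \tag{1.4}$$

$$\beta_k^{DPR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}-C\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{\|g_{k-1}\|^4}. \tag{1.5}$$

In this paper $C$ may be any real constant. Qu, Liu and Li [6] combined these parameters with the form of direction used by Zhang and Zhou [8]. Their HZPR method takes

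$$d_0=-g_0,\qquad d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1}\quad(k\ge1), \tag{1.6}$$

with

$$\beta_k=\beta_k^{HZPR}=\max\{0,\min\{\beta_k^N,\beta_k^{DPR}\}\}. \tag{1.7}$$

Multiplying (1.6) by $g_k^T$ gives

$$g_k^Td_k=-\|g_k\|^2. \tag{1.8}$$

The main result of [6], Theorem 2.5, says that this method with the strong Wolfe line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$, provided that the initial level set is bounded and $g$ is Lipschitz continuous near it. Its proof follows the scheme of Gilbert and Nocedal [3], in the form given by Hager and Zhang [4]. That form is the simplest earlier argument known to us. One supposes that the gradients stay away from zero, estimates $\beta_k$ and $d_k-\beta_kd_{k-1}$, and then takes four further steps.

1. Zoutendijk's condition [10] gives $\sum\|d_k\|^{-2}<\infty$.
2. It follows that the unit vectors $u_k=d_k/\|d_k\|$ satisfy $\sum\|u_k-u_{k-1}\|^2<\infty$.
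3. Hence every sufficiently late block of $\Delta$ steps is nearly straight, and its length is at most twice the diameter of the level set.
4. The recursion for $\|d_k\|^2$ is expanded into a sum of products. For suitable $\Delta$, these are estimated block by block with the arithmetic-geometric mean inequality.

Versions of this scheme appear in Dai and Liao [1], in Dai and Wen [2], and in recent work such as [5]. A shorter argument is known for line searches designed to force $s_k\to0$, as in Zhang, Zhou and Li [9]. There $\|d_k\|$ eventually contracts at each step, up to an additive constant. The Wolfe conditions give no such direct control of $s_k$.

We obtain a one-step contraction for steps of any length by replacing $\|d_k\|$ with

$$w_k=\|d_k\|\exp\big(-D(x_k-x_0)^Tu_k\big), \tag{1.9}$$

where $D$ is a constant for which $\beta_k\le D\|s_{k-1}\|$. After a step of length $t$, the old direction is multiplied by at most $Dt$, while its weight is multiplied by $e^{-Dt}$. The product of these two factors is always less than $1/2$. This makes all four steps above unnecessary.

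Exponential weights are a familiar device, for example in Gronwall-type estimates, but to our knowledge (1.9) has not been used for conjugate gradient methods. The other ingredients of the proof are standard, and we credit and prove them below.

Section 2 states the algorithm and proves the theorem. Since the algorithm is unchanged, we refer to [6, Section 3] for numerical experiments.

## 2 Algorithm and Convergence Analysis

The hypotheses are those of [6].

**Assumption (A)**

(H1) The set $\Omega=\{x\in R^n: f(x)\le f(x_0)\}$ is bounded.

(H2) There are a neighborhood $N$ of $\Omega$ and a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in N$.

Since $\Omega$ is compact, $f$ is bounded below on it, and there are $\gamma,B>0$ with

$$\|g(x)\|\le\gamma,\qquad\|x-y\|\le B\qquad\text{for all }x,y\in\Omega. \tag{2.1}$$

**Algorithm 2.1** (HZPR method [6])**.**

**Step 0:** Take $x_0\in R^n$ and $0<\delta<\sigma<1$, and set $k=0$.

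**Step 1:** If $g_k=0$, stop. Otherwise form $d_k$ from (1.6) and (1.7).

**Step 2:** Find $\alpha_k>0$ satisfying the strong Wolfe conditions

$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{2.2}$$

$$|g(x_k+\alpha_kd_k)^Td_k|\le\sigma|g_k^Td_k|. \tag{2.3}$$

**Step 3:** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

By (1.8) and (2.2), every $d_k$ is nonzero and every $x_k$ lies in $\Omega$. By (1.8) and (2.3),

$$d_k^Ty_k\ge(1-\sigma)\|g_k\|^2>0, \tag{2.4}$$

so (1.4) is well defined.

We begin with two routine estimates. They correspond to Lemma 2.3 and inequality (2.13) of [6].

**Lemma 2.2.** *Let Assumption (A) hold, and let Algorithm 2.1 generate a sequence with $\|g_k\|\ge\epsilon>0$ for all $k\ge0$. Then there are constants $D,M>0$ such that*

$$0\le\beta_k\le D\|s_{k-1}\|,\qquad\|d_k-\beta_kd_{k-1}\|\le M\qquad(k\ge1). \tag{2.5}$$

*Proof.* By (1.8) and (2.3), $|g_k^Td_{k-1}|\le\|g_{k-1}\|^2$. Also $\|y_{k-1}\|\le2\gamma$ and $\|y_{k-1}\|\le L\|s_{k-1}\|$. Hence

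$$0\le\beta_k\le|\beta_k^{DPR}|\le\frac{\|g_k\|+|C|\,\|y_{k-1}\|}{\|g_{k-1}\|^2}\,\|y_{k-1}\|\le D\|s_{k-1}\|,$$

where $D=(1+2|C|)\gamma L/\epsilon^2$. Then (1.6) gives

$$\|d_k-\beta_kd_{k-1}\|\le\|g_k\|+\beta_k\frac{|g_k^Td_{k-1}|}{\|g_k\|}\le\gamma+\frac{DB\gamma^2}{\epsilon}=:M.\qquad\square$$

The next lemma is the new step. It involves neither the objective function nor the line search.

**Lemma 2.3.** *Let points $x_k$, nonzero vectors $d_k$ and numbers $\beta_k$ satisfy (1.2) and (2.5), and suppose that $\|x_k-x_0\|\le B$ for all $k$. Then $\{d_k\}$ is bounded.*

*Proof.* Put $a_k=D(x_k-x_0)$, so that $\|a_k\|\le DB$, and define

$$W_k(d)=\|d\|\exp\Big(-\frac{a_k^Td}{\|d\|}\Big)\quad(d\ne0),\qquad W_k(0)=0.$$

This function is continuous on $R^n$. For $d\neq0$ and $u=d/\|d\|$, its gradient

$$\nabla W_k(d)=e^{-a_k^Tu}\big(u-(I-uu^T)a_k\big)$$

has norm at most $K=(1+DB)e^{DB}$. Thus $W_k$ is Lipschitz continuous on $R^n$ with constant $K$.

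The vector $a_k-a_{k-1}=Ds_{k-1}$ is a positive multiple of $d_{k-1}$, and $\beta_k\ge0$. Therefore

$$W_k(\beta_kd_{k-1})=\beta_ke^{-D\|s_{k-1}\|}\,W_{k-1}(d_{k-1})\le\tfrac12W_{k-1}(d_{k-1}), \tag{2.6}$$

where we used $\beta_k\le D\|s_{k-1}\|$ and $te^{-t}\le\frac12$. Since $\|d_k-\beta_kd_{k-1}\|\le M$, it follows that

$$W_k(d_k)\le\tfrac12W_{k-1}(d_{k-1})+KM.$$

By induction, $W_k(d_k)\le\max\{\|d_0\|,2KM\}$ for all $k$. As $\|d_k\|\le e^{DB}W_k(d_k)$, the lemma follows. □

We can now prove Theorem 2.5 of [6]. All that remains is the classical lower bound on a Wolfe step-length (cf. [10]).

**Theorem 2.4.** *Let Assumption (A) hold. Then Algorithm 2.1 either stops at a stationary point or generates a sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2.7}$$

*Proof.* Otherwise there is $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k\ge0$. By Lemmas 2.2 and 2.3, there is $\rho$ with $\|d_k\|\le\rho$ for all $k$. From (2.4) and (H2),

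$$(1-\sigma)\epsilon^2\le d_k^Ty_k\le L\alpha_k\|d_k\|^2\le L\rho^2\alpha_k.$$

Hence (1.8) and (2.2) give, for every $k$,

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k\|g_k\|^2\ge\frac{\delta(1-\sigma)\epsilon^4}{L\rho^2}>0.$$

So $f(x_k)\to-\infty$, although $f$ is bounded below on $\Omega$. This contradiction proves the theorem. □

We close with two by-products, neither of which is needed above.

**Remark 2.5.** Theorem 2.4 remains true when (2.3) is weakened to the standard Wolfe condition $g_{k+1}^Td_k\ge\sigma g_k^Td_k$. Inequality (2.4) still holds, so only Lemma 2.2 needs a different proof.

Put $q=d_{k-1}^Ty_{k-1}/(1-\sigma)$, so that $q\ge\|g_{k-1}\|^2\ge\epsilon^2$. Then $g_k^Td_{k-1}=(1-\sigma)q-\|g_{k-1}\|^2$ is a difference of two numbers in $[0,q]$, and so $|g_k^Td_{k-1}|\le q$. From $0\le\beta_k\le|\beta_k^N|$ we get

$$q\beta_k\le\frac{\gamma\|y_{k-1}\|}{1-\sigma}+\frac{2\|y_{k-1}\|^2}{(1-\sigma)^2}\le E\|s_{k-1}\|,\qquad E=\frac{5\gamma L}{(1-\sigma)^2}.$$

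Thus (2.5) holds with $D=E/\epsilon^2$ and $M=\gamma+EB/\epsilon$.

**Remark 2.6.** The same argument gives the theorem of Gilbert and Nocedal [3, Theorem 4.3] for Wolfe line searches. Let Assumption (A) hold, and consider a method (1.2), (1.3) with $\beta_k\ge0$, standard Wolfe steps, and $g_k^Td_k\le-c\|g_k\|^2$ for some $c>0$. Suppose that it has their Property (∗): if the gradients stay away from zero, then there are $b>1$ and $\lambda>0$ such that $\beta_k\le b$ for all $k$, and $\beta_k\le1/(2b)$ whenever $\|s_{k-1}\|\le\lambda$.

If $\|g_k\|\ge\epsilon>0$ for all $k$, take $D=\lambda^{-1}\ln(2b)$ and $M=\gamma$. Then $\beta_ke^{-D\|s_{k-1}\|}\le\frac12$, both when $\|s_{k-1}\|\le\lambda$ and when $\|s_{k-1}\|>\lambda$. So (2.6) holds, and this is the only place where the proof of Lemma 2.3 uses an upper bound on $\beta_k$. Hence $\{d_k\}$ is bounded. The proof of Theorem 2.4 then gives the same contradiction, with an extra factor $c^2$ in the final lower bound.

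## References

[1] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Applied Mathematics and Optimization* 43 (2001) 87–101.

[2] Z.F. Dai and F.H. Wen, A modified CG-DESCENT method for unconstrained optimization, *Journal of Computational and Applied Mathematics* 235 (2011) 3332–3341.

[3] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM Journal on Optimization* 2 (1992) 21–42.

[4] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM Journal on Optimization* 16 (2005) 170–192.

[5] T. Mondal, D. Ghosh, Z.Y. Peng and Y. Zhao, PRP, HS and LS conjugate gradient methods for interval-valued multiobjective optimization problems, arXiv:2604.24605 (2026).

[6] A. Qu, J. Liu and M. Li, A modified CG-DESCENT and DPR algorithm for unconstrained optimization, *Pacific Journal of Optimization* 9 (2013) 553–564.

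[7] G.H. Yu, L. Guan and W. Chen, Spectral conjugate gradient methods with sufficient descent property for large-scale unconstrained optimization, *Optimization Methods and Software* 23 (2008) 275–293.

[8] L. Zhang and W.J. Zhou, Two descent hybrid conjugate gradient methods for optimization, *Journal of Computational and Applied Mathematics* 216 (2008) 251–264.

[9] L. Zhang, W. Zhou and D.H. Li, A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence, *IMA Journal of Numerical Analysis* 26 (2006) 629–640.

[10] G. Zoutendijk, Nonlinear programming, computational methods, in *Integer and Nonlinear Programming*, J. Abadie (ed.), North-Holland, Amsterdam, 1970, pp. 37–86.
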